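# Characterizing probability among weight-based calculi by logically consistent revision

Claude

*Autonomous unpublished manuscript*

## Abstract

Kern-Isberner characterized minimum cross-entropy by postulates for adapting a probability distribution to new conditionals. We show that postulates of this kind also determine the probability calculus itself.

We consider calculi in which a state gives positive weights to finitely many worlds, and the degree of a conditional is a function of the weights of its verifying and falsifying worlds. This function is assumed to be continuous, monotone, independent of the unit of weight, adjustable to each degree by a unique rescaling of the verifying worlds, and symmetric in some infinite set of worlds. No rule for negation, conjunction or disjunction is assumed.

We prove that such a calculus has a stable and logically consistent revision operator extending Jeffrey's rule, on partitions with at most three cells, if and only if it is the probability calculus up to changes of scale. We also prove that the principle of conditional preservation can always be satisfied in exactly two kinds of these calculi: probability theory and real-valued ranking theory.

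*Keywords:* Probabilistic reasoning; Conditionals; Belief revision; Cox's theorem; Ranking functions; Minimum cross-entropy

## 1. Introduction

An axiomatic justification of the principle of minimum cross-entropy (ME) starts after an important decision has been made: beliefs are already represented by an additive measure. This is true of the characterizations by Shore and Johnson [19], Paris and Vencovská [17] and Csiszár [6], and of the recent one by Trésor et al. [21].

Kern-Isberner's characterization [10] also takes probability as given, but two of its postulates do not depend on additivity. *Conditional preservation* says that each new conditional acts by one factor on the worlds verifying it and by another on the worlds falsifying it. *Logical consistency* says that processing part of the information in advance does not affect the final result. Conditional preservation was subsequently transferred to Spohn's ranking functions [20], where it gave rise to c-revisions [11], and principles for choosing among c-revisions are still being studied [12]. This suggests a question:

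(∗) Which calculi of uncertainty allow conditionals to be learned in a logically consistent way?

We answer it for a class of calculi that includes probabilities, ranking functions, lower probabilities, calculi built from Choquet integrals, and mixtures of these. States are weightings of worlds. The rule that turns weights into degrees is subject only to scale invariance, continuity and monotonicity, a solvability condition, and the presence of infinitely many interchangeable worlds (Definition 1). We make three demands on revision:

- **(St)** *stability*: information that already holds causes no change;
- **(J)** *Jeffrey's rule*: if one or two conditionals concern at most three alternatives, and exactly one reweighting of these alternatives satisfies them, that reweighting is used;
- **(P3)** *logical consistency*, as in [10].

The main result, Theorem 16, states that these demands can be met exactly when the calculus is probability theory up to changes of scale. Thus both the sum rule and the product rule follow from requirements on belief change. In every other calculus of the class, no operator meets all three demands. A second result, Theorem 8, shows that unrestricted conditional preservation leaves exactly probability theory and ranking theory.

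The closest earlier results are Cox's theorem [4] and its rigorous versions [1,16]; see also [7,13]. These assume *decomposability*: the degree of a compound proposition is a function of the degrees of its parts. Bohnenblust's characterization of $L^p$-norms [3] makes the corresponding assumption for disjoint vectors. Comparative probability assumes cancellation conditions [14,18]. Van Horn [22] avoids decomposability by taking knowledge to be a propositional premise, and arrives at ratios of model counts. Houssineau and Chérief-Abdellatif [8] axiomatize updating outside probability, with the possibilistic calculus fixed in advance.

Our hypotheses are not comparable with Cox's, since we assume that states are weightings. What is new is that cancellation and decomposability are *derived* from the existence of a revision operator. Along the way we use standard sequences from measurement theory [15], Aczél's theorem on associativity [1], and Bohnenblust's argument.

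Section 2 introduces the calculi. Section 3 treats conditional preservation. Section 4 extracts a cancellation property from logical consistency, and Sections 5 and 6 derive the sum and product rules. Section 7 contains the main theorem. Section 8 shows that each postulate is needed and that revision by facts alone would not suffice. Section 9 concludes. The proofs are collected in the Appendix.

## 2. Conditionals and their calculi

Let $W$ be a set of worlds. A *weighting* is a finitely supported function $v:W\to[0,\infty)$. We write $e_\omega$ for the unit vector at $\omega$, $1_A$ for the indicator function of $A$, and $v_A=v\,1_A$.

**Definition 1** (*Calculus*). A *calculus* assigns a degree $\Gamma(v,w)\in(0,1)$ to each pair of nonzero weightings with disjoint supports, subject to the following conditions.

- **(C1)** $\Gamma(\lambda v,\lambda w)=\Gamma(v,w)$ for all $\lambda>0$.
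- **(C2)** $\Gamma$ is nondecreasing in $v$ and nonincreasing in $w$. It is continuous when $v,w$ range over the nonzero weightings supported in two fixed disjoint finite sets.
- **(C3)** For fixed $v,w$, the map $\lambda\mapsto\Gamma(\lambda v,w)$ is a bijection from $(0,\infty)$ onto $(0,1)$.
- **(C4)** There is an infinite set $Z\subseteq W$ such that $\Gamma$ is invariant under exchanging any two elements of $Z$.

The elements of $Z$ are called *tickets*. Condition (C4) lets us add a fair lottery of any size to a problem. It holds in particular if $W$ is infinite and degrees do not depend on the names of worlds. Cox's theorem also requires a richness assumption [7]. Condition (C3) makes Jeffrey's rule for a single fact well defined.

A *state* on a finite set $\Omega\subset W$ is a weighting $u$ with support $\Omega$. Proportional weightings count as the same state. A conditional $\mathrm A\rightsquigarrow\mathrm B[x]$ is described by the set $S$ of worlds satisfying $\mathrm{AB}$ and the set $T$ of worlds satisfying $\mathrm A\overline{\mathrm B}$. We write it as $(S:T)[x]$, where $S,T\subset\Omega$ are disjoint and nonempty and $0<x<1$, and we omit braces around singletons. Its meaning is

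$$u\models(S:T)[x]\quad\text{iff}\quad\Gamma(u_S,u_T)=x.$$

It is a *fact* if $S\cup T=\Omega$. Sets of conditionals are always finite. Such a set is *consistent* if some state on $\Omega$ is a model of it.

**Definition 2** (*Probabilistic and possibilistic calculi*). Suppose that

$$\Gamma(v,w)=h\left(\frac{M(v)}{M(v)+M(w)}\right)\tag{1}$$

for an increasing bijection $h$ of $(0,1)$. The calculus is *probabilistic* if $M(v)=\sum_\omega c_\omega v(\omega)^\beta$, and *possibilistic* if $M(v)=\max_\omega c_\omega v(\omega)$, for some positive constants $c_\omega,\beta$.

In a probabilistic calculus, states correspond bijectively to positive distributions through $P_u(\omega)\propto c_\omega u(\omega)^\beta$. The conditional $\mathrm A\rightsquigarrow\mathrm B[x]$ then says $P_u(\mathrm B|\mathrm A)=h^{-1}(x)$. So this is ordinary probability, with different scales for weights and degrees.

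In a possibilistic calculus, $\kappa(\omega)=-\log(c_\omega u(\omega))$ is a real-valued ranking function after normalization. A conditional prescribes the difference $\kappa(T)-\kappa(S)$.

**Example 3** (*Further calculi*).

(a) Let $\mathcal K$ be a nonempty finite set of positive functions on $W$, each constant on $Z$. The lower conditional probability

$$\Gamma(v,w)=\min_{c\in\mathcal K}\frac{c\cdot v}{c\cdot v+c\cdot w}$$

is a calculus.

(b) Formula (1) gives a calculus for every continuous, monotone, positively homogeneous $M$ that is positive on nonzero weightings and symmetric in the tickets. Examples are the sum of the two largest weights, and Choquet integrals with these properties.

(c) A convex combination of calculi with the same tickets is a calculus.

We will measure weightings against a single ticket.

**Notation 4.** Fix a ticket $o$, and put $W_0=W\setminus\{o\}$ and $Z_0=Z\setminus\{o\}$. For weightings $v$ on $W_0$ define

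$$G(v)=\Gamma(v,e_o),\qquad G(0)=0.$$

For $z\in Z_0$, the function $g(a)=G(ae_z)$ is an increasing homeomorphism from $[0,\infty)$ onto $[0,1)$, independent of $z$. Put

$$N(v)=g^{-1}(G(v)),\qquad a\oplus b=N(ae_z+be_{z'})\quad(z\ne z'\text{ in }Z_0).$$

Thus $N(v)$ is the weight that one ticket needs in order to do as well against $o$ as $v$ does. The function $N$ is continuous, monotone and symmetric in the tickets. The operation $\oplus$ is commutative with neutral element $0$. In general $N$ is not homogeneous and $\oplus$ is not associative.

## 3. The principle of conditional preservation

### 3.1. C-adaptations and Jeffrey's rule

For $\mathcal R=\{(S_i:T_i)[x_i]\}_i$, let $L(\mathcal R)\subseteq\mathbb R^\Omega$ be the span of $1_\Omega$ and all $1_{S_i},1_{T_i}$.

**Definition 5** (*C-adaptation*). A *c-adaptation* of $u$ to $\mathcal R$ is a model $u^*$ of $\mathcal R$ with $\log u^*-\log u\in L(\mathcal R)$.

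This is the product form of [10, Theorem 11], which makes sense in every calculus.

A *revision operator* assigns a model $u*\mathcal R$ of $\mathcal R$ to every state $u$ and every consistent set $\mathcal R$ on the same finite set $\Omega$. We assume no continuity of the operator and no connection between its values on different sets $\Omega$.

**Postulate (P1): conditional preservation.** $u*\mathcal R$ is a c-adaptation of $u$ to $\mathcal R$.

The main theorem needs only a small part of (P1). The *cells* of $\mathcal R$ are the blocks of the partition of $\Omega$ generated by the sets $S_i,T_i$. Call $\mathcal R$ *simple* if it has at most two elements and at most three cells. In that case $L(\mathcal R)$ consists of all functions that are constant on cells. A c-adaptation therefore just rescales the cells, as in Jeffrey's rule [9].

**Postulate (J): Jeffrey's rule.** If $\mathcal R$ is simple and $u$ has exactly one c-adaptation to $\mathcal R$, then $u*\mathcal R$ is that c-adaptation.

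### 3.2. Calculi in which c-adaptations exist

The following property corresponds to the assumptions of Cox's theorem.

**Definition 6** (*Decomposability*). A calculus is *decomposable* if, for all nonzero weightings $v,w$ on $W_0$ with disjoint supports,

$$N(v+w)=N(v)\oplus N(w),\tag{2}$$

$$\Gamma(v,w)=g\bigl(N(v)/N(w)\bigr).\tag{3}$$

The next lemma is essentially due to Bohnenblust [3].

**Lemma 7.** *A decomposable calculus is probabilistic or possibilistic.*

A consistent set may contain more conditionals than there are independent factors to adjust. If a c-adaptation is to exist nevertheless, some degrees must determine others. This leads to the first classification.

**Theorem 8** (Existence of c-adaptations). *A calculus in the sense of Definition 1 has a revision operator satisfying* (P1) *if and only if it is probabilistic or possibilistic.*

Postulate (J), in contrast, can be satisfied in every calculus (Proposition 18).

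## 4. Logical consistency

**Postulate (St): stability.** If $u\models\mathcal R$, then $u*\mathcal R=u$.

**Postulate (P3): logical consistency.** If $\mathcal R$ is consistent and $\mathcal Q\subseteq\mathcal R$, then

$$(u*\mathcal Q)*\mathcal R=u*\mathcal R.$$

Both are known properties of ME [5,10]. A small example shows how they constrain the calculus.

**Example 9** (*Ranking functions*). Give the worlds $ab,a\bar b,\bar ab,\bar a\bar b$ the ranks $(1,2,2,0)$. Let $r_1$ say that $a$ and $\bar a$ have equal rank, and let $r_2$ say the same of $b$ and $\bar b$. Jeffrey's rule yields $(0,1,2,0)$ for $r_1$ and $(0,2,1,0)$ for $r_2$. Each result satisfies both facts. By (St) and (P3), each would have to be the revision by $\{r_1,r_2\}$.

The example uses the fact that a minimum ignores most of its arguments. To exclude smooth and strictly monotone calculi as well, we need a general mechanism.

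*For the rest of this section and in Sections 5 and 6, we assume that the calculus has an operator satisfying* (St), (J) *and* (P3).

Call a simple set *rigid* if every state on $\Omega$ has exactly one c-adaptation to it. For a real function $\nu$ write $\nu(A)=\sum_{\omega\in A}\nu(\omega)$.

**Lemma 10.** *Suppose two distinct states on $\Omega$ both satisfy the rigid sets $\mathcal Q_1,\dots,\mathcal Q_k$. Then there is a nonzero $\nu:\Omega\to\mathbb R$ such that $\nu(C)=0$ for every cell $C$ of every $\mathcal Q_i$.*

This is where addition enters. In probability theory one can take $\nu$ to be the difference of the two distributions. The lemma provides such an additive function before anything is known about $\Gamma$.

To construct enough rigid sets, we first generalize Example 9.

**Lemma 11** (Strictness). *$G$, and hence $N$, is strictly increasing in the weight of each ticket of $Z_0$.*

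**Proposition 12** (Cancellation). *Let $v\ne v'$ be weightings with the same support $X\subset W_0$. Call a nonempty set $A\subseteq X$* balanced *if $N(v_A)=N(v'_A)$. Then there is a nonzero $\nu:X\to\mathbb R$ such that $\nu(A)=0$ for all balanced $A$.*

This resembles the conditions postulated in [14,18]. It concerns only equalities, however, and gives no information about the signs of $\nu$. We will obtain signs from connectedness.

## 5. The sum rule

We begin with the tickets. A fixed small loss on one ticket defines, at every weight, a step that exactly compensates for it. By Proposition 12, a change whose net number of steps is nonzero cannot be balanced. Letting the step size tend to zero shows that $\oplus$ is associative and determines $N$ on the tickets.

**Proposition 13.** *There is an increasing homeomorphism $\varphi$ of $[0,\infty)$ such that $\varphi(N(v))=\sum_z\varphi(v(z))$ for every weighting $v$ on $Z_0$.*

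Call $\varphi(N(v(\omega)e_\omega))$ the *mass* of $\omega$ under $v$. The tickets can now be used to measure changes of mass on arbitrary worlds, for which no symmetry was assumed.

**Proposition 14** (Sum rule). *For every weighting $v$ on $W_0$, $\varphi(N(v))$ is the sum of the masses of its worlds. In particular,* (2) *holds.*

## 6. The product rule

Proposition 14 describes conditionals falsified by a single ticket. It leaves open whether the degree of a general conditional depends on how mass is distributed among its verifying or falsifying worlds. A second application of Lemma 10 shows that it does not.

**Proposition 15** (Product rule). *Equation* (3) *holds.*

Together with Lemmas 7 and 11, this makes every degree an increasing function of a quotient $P(\mathrm{AB})/P(\mathrm A)$.

## 7. The main theorem

**Theorem 16** (Main Theorem). *For a calculus satisfying* (C1)–(C4), *the following are equivalent.*

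(i) *There is a revision operator satisfying* (St), (J) *and* (P3).

(ii) *There is a revision operator satisfying* (St), (P1) *and* (P3).

(iii) *The calculus is probabilistic.*

*In this case, ME applied to the distributions $P_u$ is an operator as in* (ii).

**Corollary 17.** *No operator satisfies* (St), (J) *and* (P3) *in a possibilistic calculus. The same holds for the lower probabilities of Example* 3(a), *unless all members of $\mathcal K$ are proportional.*

The functional concept (P2) of [10] plays no part here. Representation invariance (P4) need not be postulated either. If $\mathcal R$ and $\mathcal R'$ have the same models, then (St) and (P3) give $u*\mathcal R=u*(\mathcal R\cup\mathcal R')=u*\mathcal R'$.

## 8. The role of the postulates

None of the three postulates in Theorem 16(i) can be dropped.

**Proposition 18.** *Every calculus has an operator satisfying* (St) *and* (J), *and an operator satisfying* (St) *and* (P3). *Every possibilistic calculus has an operator satisfying* (P1) *and* (P3).

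It is also essential that new information may be conditional.

**Proposition 19** (Facts do not suffice). *The calculus*

$$\Gamma(v,w)=\frac12\,\frac{\sum v(\omega)}{\sum v(\omega)+\sum w(\omega)}+\frac12\,\frac{\sum v(\omega)^2}{\sum v(\omega)^2+\sum w(\omega)^2}\tag{4}$$

*is not probabilistic. Nevertheless, it has an operator on consistent sets of facts that satisfies* (St), (P1) *and* (P3).

## 9. Conclusion and future work

Within the class of Definition 1, problem (∗) has a complete answer. Conditional preservation admits probability theory and ranking theory, the two main frameworks in which it has been developed. Stable and logically consistent revision admits only probability theory, even when conditional preservation is reduced to Jeffrey's rule. So the additivity presupposed in [10] can be derived from postulates of the same kind as those used there.

Theorem 16 determines the calculus and makes no claim about uniqueness of the operator. It does not cover discontinuous conditioning rules, non-Archimedean degrees, or revisions of states that need more parameters than weights of worlds, such as general belief functions. We also leave open whether a fixed finite number of tickets suffices in (C4).

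## Appendix A. Proofs

We use three standard facts.

First, (C1)–(C3) imply that, within fixed finite supports, $\Gamma(v,w)\to0$ as $v\to0$ with $w$ fixed, and $\Gamma(v,w)\to1$ as $w\to0$ with $v$ fixed. To see this, bound the small weighting by a multiple of an indicator function.

Second, the solution of a continuous equation that is strictly monotone in its unknown depends continuously on the parameters.

Third, we use Birch's theorem [2] in the following form.

**(B)** For positive $p,q\in\mathbb R^\Omega$ and a subspace $L$, there is exactly one positive $p^*$ with $\log p^*-\log p\in L$ and $p^*-q\perp L$.

Indeed, $\log p^*$ is the minimizer on $\log p+L$ of the strictly convex and coercive function $\theta\mapsto\sum_\omega(e^{\theta_\omega}-q_\omega\theta_\omega)$.

A *fresh* ticket is an element of $Z_0$ not yet used in the argument.

**Proof of Lemma 7.** For a fresh ticket $z$, (3) and (C1) give

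$$g(N(\lambda v))=\Gamma(\lambda v,e_z)=\Gamma(v,\lambda^{-1}e_z)=g(\lambda N(v)).$$

Hence $N$ and $\oplus$ are homogeneous. Let $s_n$ be the value of $N$ on $n$ tickets of weight 1. By (2) and homogeneity,

$$s_{m+n}=s_m\oplus s_n,\qquad s_{mn}=s_ms_n.$$

The sequence is nondecreasing, so $2^j\le n^k<2^{j+1}$ implies $s_2^j\le s_n^k\le s_2^{j+1}$. Letting $k\to\infty$ gives $s_n=n^\gamma$, where $\gamma=\log_2s_2\ge0$.

If $\gamma=0$, then $\max(a,b)\le a\oplus b\le s_2\max(a,b)=\max(a,b)$. By (2), $N(v)=\max_\omega N(e_\omega)v(\omega)$.

If $\gamma>0$, then $a^\gamma\oplus b^\gamma=(a+b)^\gamma$ for positive integers $a,b$. This extends to rationals by homogeneity and to reals by continuity. With $\beta=1/\gamma$, (2) gives $N(v)^\beta=\sum_\omega N(e_\omega)^\beta v(\omega)^\beta$.

In both cases (3) has the form (1). By (C4), the formula extends to weightings involving $o$, with $c_o=1$. □

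**Proof of Theorem 8.** *Necessity.* Let $S,T\subset W_0$ be disjoint, finite and nonempty. Let $v,v'$ have support $S$ and $w,w'$ support $T$, with $G(v)=G(v')$ and $G(w)=G(w')$. Let $\mathcal R$ consist of

$$(S:o),\quad(T:o),\quad(S\cup T:o),\quad(S:T),$$

with the degrees they have in the state $e_o+v'+w'$. A c-adaptation of $e_o+v+w$ to $\mathcal R$ exists and can be written $e_o+\lambda v+\mu w$. By (C3), the first two conditionals force $\lambda=\mu=1$. The other two give

$$G(v+w)=G(v'+w'),\qquad\Gamma(v,w)=\Gamma(v',w').\tag{A.1}$$

This remains true for nonzero weightings whose supports are merely contained in $S$ and $T$. Indeed, replace $v$ by $v+\varepsilon1_S$ and $v'$ by $\lambda_\varepsilon(v'+\varepsilon1_S)$, with $\lambda_\varepsilon$ chosen to keep their $G$-values equal. Then $\lambda_\varepsilon\to1$ as $\varepsilon\to0$. Treat $w,w'$ likewise and pass to the limit.

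Given $v,w$, now take $v'=N(v)e_z$ and $w'=N(w)e_{z'}$ for fresh tickets $z,z'$. Then (A.1) becomes (2) and (3), and Lemma 7 applies.

*Sufficiency.* Let $u$ be a state and $u'$ a model of $\mathcal R$. In a probabilistic calculus, apply (B) to $P_u$, $P_{u'}$ and $L(\mathcal R)$. The resulting distribution agrees with $P_{u'}$ on all $S_i,T_i$, so it corresponds to a c-adaptation.

In a possibilistic calculus put $\theta=\log(cu)$ and $\theta'=\log(cu')$. Let $A$ range over the sets $S_i,T_i$. Applying (B) to $e^{n\theta}$ and $e^{n\theta'}$ gives $\theta_n\in\theta+L(\mathcal R)$ with $\sum_Ae^{n\theta_n}=\sum_Ae^{n\theta'}$ for all these $A$. Therefore

$$\bigl|\max_A\theta_n-\max_A\theta'\bigr|\le\frac{\log|\Omega|}{n}.$$

The map $\xi\mapsto(\max_A\xi)_A$ is piecewise linear. Its image of $\theta+L(\mathcal R)$ is a finite union of polyhedra and is thus closed. So the image contains $(\max_A\theta')_A$, and any preimage yields a c-adaptation. □

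**Proof of Lemma 10.** Call the two states $u,u'$, and put $\mathcal R=\bigcup_i\mathcal Q_i$. If no such $\nu$ exists, then $\sum_iL(\mathcal Q_i)=\mathbb R^\Omega$. So there are states $u=u_0,u_1,\dots,u_k=u'$ with $\log u_i-\log u_{i-1}\in L(\mathcal Q_i)$.

The states $u_{i-1}$ and $u_i$ have the same unique c-adaptation to $\mathcal Q_i$. By (J) and (P3),

$$u_{i-1}*\mathcal R=(u_{i-1}*\mathcal Q_i)*\mathcal R=(u_i*\mathcal Q_i)*\mathcal R=u_i*\mathcal R.$$

Now (St) gives $u=u*\mathcal R=u'*\mathcal R=u'$, a contradiction. □

**Proof of Lemma 11.** Suppose $G(v+ae_z)=G(v+a'e_z)=x$, where $a<a'$ and the ticket $z$ lies outside the support $B$ of $v$. By monotonicity we may assume $a>0$. Take fresh tickets $z_1,z_2,z_3$, with unit vectors $e_1,e_2,e_3$, and put

$$K(b,s)=G(v+ae_1+be_2+se_3).$$

The function $s\mapsto K(a',s)$ is continuous, less than 1, and tends to 1. It therefore takes uncountably many values. Choose $s>0$ so that $y=K(a',s)$ is not the value of $K$ at any point with rational coordinates.

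Then $K(ta',ts)=y$ holds only for $t=1$. Otherwise monotonicity would make $K$ equal to $y$ on a rectangle with nonempty interior.

On $\Omega=B\cup\{o,z_1,z_2,z_3\}$ consider the simple sets

$$\mathcal Q_i=\{(B\cup\{z_i\}:o)[x],\ (\Omega\setminus\{o\}:o)[y]\},\qquad i=1,2,$$

and the states

$$\begin{aligned}
u_1&=e_o+v+ae_1+a'e_2+se_3,\\
u_2&=e_o+v+a'e_1+ae_2+se_3,\\
u&=e_o+(a'/a)v+a'e_1+a'e_2+se_3.
\end{aligned}$$

By (C4), both $u_1$ and $u_2$ satisfy $\mathcal R=\mathcal Q_1\cup\mathcal Q_2$.

Normalize a c-adaptation of $u$ to $\mathcal Q_1$ to have weight 1 at $o$. By (C3), its first conditional forces the form $e_o+v+ae_1+t(a'e_2+se_3)$. The second forces $t=1$. So $u_1$ is the unique c-adaptation, and $u*\mathcal Q_1=u_1$. Symmetrically, $u*\mathcal Q_2=u_2$. Now (St) and (P3) give $u_1=u*\mathcal R=u_2$, which is false. □

**Proof of Proposition 12.** We may assume that a balanced set exists. Take a fresh ticket $z$ and a number $y$ with $\max(G(v),G(v'))<y<1$. Choose $s,s'>0$ such that

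$$G(v+se_z)=G(v'+s'e_z)=y.$$

On $\Omega=X\cup\{o,z\}$, the states $e_o+v+se_z$ and $e_o+v'+s'e_z$ are distinct. For every balanced $A$, both satisfy

$$\mathcal Q_A=\{(A:o)[x_A],\ (\Omega\setminus\{o\}:o)[y]\},\tag{A.2}$$

where $x_A=G(v_A)<y$.

We check that $\mathcal Q_A$ is rigid. Its cells are $\{o\}$, $A$ and a set $C$ containing $z$. Let $u$ be any state, normalized by $u(o)=1$. By (C3), exactly one $\lambda$ gives $G(\lambda u_A)=x_A$. By Lemma 11, the continuous function $\mu\mapsto G(\lambda u_A+\mu u_C)$ increases strictly from $x_A$ towards 1. So it takes the value $y$ exactly once.

Lemma 10 gives a nonzero $\nu$ on $\Omega$ with $\nu(o)=0$, $\nu(\Omega)=0$ and $\nu(A)=0$ for all balanced $A$. If $\nu$ vanished on $X$, it would also vanish at $z$. Hence its restriction to $X$ is nonzero. □

**Proof of Proposition 13.** Write $N(a_1,\dots,a_n)$ for the value of $N$ on distinct tickets with these weights.

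*Step 1: counting steps.* Fix $0<\varepsilon'<\varepsilon$. For $b\ge0$ define $\tau(b)$ by

$$\tau(b)\oplus\varepsilon'=b\oplus\varepsilon.$$

By Lemma 11 and continuity, $\tau(b)$ exists, is unique and exceeds $b$. It is continuous in $(b,\varepsilon')$, including at $\varepsilon'=0$, where it equals $b\oplus\varepsilon$.

We claim that, for positive $b_i$ and nonnegative integers $k_i,l_i$ with $\sum k_i<\sum l_i$,

$$N(\tau^{k_1}b_1,\dots,\tau^{k_n}b_n)<N(\tau^{l_1}b_1,\dots,\tau^{l_n}b_n).\tag{A.3}$$

Say that a ticket has *type* $(a,a')$ if its weights under $v$ and $v'$ are $a$ and $a'$. Let $J$ be the largest exponent in (A.3). Form $X,v,v'$ from $n$ tickets of each of the types

$$(\varepsilon,\varepsilon')\quad\text{and}\quad(\tau^jb_i,\tau^{j'}b_i),\qquad1\le i\le n,\quad0\le j,j'\le J.$$

Let $\nu$ be as in Proposition 12. Sets of tickets with the following types are balanced:

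- $(a,a)$;
- $(a,a'),(a',a)$;
- $(a,a'),(a',a''),(a'',a)$;
- $(a,\tau a),(\varepsilon,\varepsilon')$.

The first three are balanced by symmetry, and the last by the definition of $\tau$.

The one- and two-element sets show that $\nu$ depends only on the type. Let $-\rho$ be its value on type $(\varepsilon,\varepsilon')$. The last kind of set gives the value $\rho$ on $(\tau^jb_i,\tau^{j+1}b_i)$. The other kinds then give the value $(j'-j)\rho$ on $(\tau^jb_i,\tau^{j'}b_i)$. Since $\nu\ne0$, we have $\rho\ne0$.

A set of $n$ tickets with types $(\tau^{k_i}b_i,\tau^{l_i}b_i)$ has $\nu$-sum $\rho\sum(l_i-k_i)\ne0$, so it is not balanced. Thus the two sides of (A.3) are never equal. Their difference has constant sign on the connected set of all positive $(b_1,\dots,b_n)$.

To find this sign, take $b_i=\tau^{m_i}(1)$, with nonnegative integers $m_i$ satisfying $m_{i+1}+k_{i+1}=m_i+l_i$. Up to order, the two lists in (A.3) then share $n-1$ entries. The remaining entries are $\tau^{m_1+k_1}(1)$ on the left and $\tau^{m_n+l_n}(1)$ on the right. The second exponent exceeds the first by $\sum(l_i-k_i)$. So Lemma 11 proves (A.3).

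*Step 2: associativity.* Define $[0]_\varepsilon=0$ and $[k+1]_\varepsilon=[k]_\varepsilon\oplus\varepsilon$, and put $[-1]_\varepsilon=0$. Let $k=\sum k_i$. In (A.3) let $\varepsilon'$ and all $b_i$ tend to zero. Comparing $(k_1,\dots,k_n)$ with $(k\pm1,0,\dots,0)$ gives

$$[k-1]_\varepsilon\le N([k_1]_\varepsilon,\dots,[k_n]_\varepsilon)\le[k+1]_\varepsilon.\tag{A.4}$$

The sequence $[k]_\varepsilon$ increases without bound, since a finite limit $b$ would satisfy $b\oplus\varepsilon=b$, contrary to Lemma 11. Moreover, $b\oplus\varepsilon-b\to0$ uniformly on bounded sets as $\varepsilon\to0$.

For any $a_i\ge0$ we can therefore choose $k_i=k_i(\varepsilon)$ with $[k_i]_\varepsilon\to a_i$. For every such choice, the lower bound in (A.4) stays bounded, so the gap between the two bounds tends to zero. Hence

$$[k_1+\dots+k_n]_\varepsilon\to N(a_1,\dots,a_n).$$

In particular, $[k_1+k_2]_\varepsilon\to a_1\oplus a_2$. Applying the same statement to $k_1+k_2,k_3,\dots,k_n$ yields

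$$N(a_1,\dots,a_n)=N(a_1\oplus a_2,a_3,\dots,a_n).$$

By symmetry, $\oplus$ is associative and $N(a_1,\dots,a_n)=a_1\oplus\dots\oplus a_n$.

*Step 3: the additive scale.* Aczél's theorem [1, Section 6.2] states that a continuous associative operation on an open interval, strictly increasing in each argument, satisfies $\varphi(a\oplus b)=\varphi(a)+\varphi(b)$ for some continuous strictly increasing $\varphi$. Apply it on $(0,\infty)$.

Since $a\oplus b>a$, the function $\varphi$ is positive, and additivity makes it unbounded. Since $a\oplus b\to a$ as $b\to0$, it extends continuously by $\varphi(0)=0$. □

**Mass coordinates and gauges.** By (C3), the mass of a world is related to its weight by an increasing homeomorphism of $[0,\infty)$. Write $\langle p\rangle$ for the weighting on $W_0$ whose vector of masses is $p$, and put $F(p)=\varphi(N(\langle p\rangle))$. Then $F(te_\omega)=t$. By Proposition 13, $F(p)=\sum_zp_z$ when $p$ is supported on tickets.

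A *gauge* of size $m$ and step $\eta$ consists of $2m$ fresh tickets. In passing from the first weighting to the second, $m$ of them rise from mass $\eta$ to $2\eta$, and the other $m$ fall from $2\eta$ to $\eta$.

Each rising ticket forms a balanced pair with each falling ticket. A function $\nu$ vanishing on balanced sets therefore has one value $\rho$ on all rising tickets and the value $-\rho$ on all falling ones. If another ticket changes its mass by $j\eta$, with $j$ an integer and $|j|\le m$, it forms a balanced set with $|j|$ suitable gauge tickets. Its $\nu$-value is thus $j\rho$.

**Proof of Proposition 14.** *Step 1: one world and one ticket.* Let $\omega\in W_0$, let $z$ be fresh, and put $f(a,b)=F(ae_\omega+be_z)$. For $0\le a\le a'$ and $b\ge0$, define $d=d(a,a',b)\ge0$ by

$$f(a,b+d)=f(a',b).$$

By Lemma 11, $d$ is well defined and continuous.

Fix $0<a<a'$ and suppose that $d$ is not constant in $b>0$. Its range then contains a nondegenerate interval. So there are $\eta>0$, distinct positive integers $k_1,k_2$, and $b_1,b_2>0$ with $d(a,a',b_i)=k_i\eta$. Apply Proposition 12 to:

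- the world $\omega$, whose mass changes from $a$ to $a'$;
- two fresh tickets $z_i$, whose masses change from $b_i+k_i\eta$ to $b_i$;
- a gauge of size $\max(k_1,k_2)$ and step $\eta$.

We have $\nu(z_i)=-k_i\rho$. Both sets $\{\omega,z_i\}$ are balanced, so $\nu(\omega)=k_1\rho=k_2\rho$. Hence $\rho=0$ and $\nu=0$, a contradiction.

Thus $d$ is independent of $b$. By continuity this also holds on the boundary, and $d(0,a',b)=d(0,a',0)=a'$. Consequently

$$f(a',b)=f(0,b+a')=a'+b.\tag{A.5}$$

*Step 2: transferring mass.* Let $B\subset W_0$ be finite, and let $\omega,\omega'\in B$ be distinct. Fix $\eta>0$ and an integer $k\ge1$, and put $\delta=(k+1)e_\omega-ke_{\omega'}$. Consider the convex set of vectors $p$ on $B$ for which both $p$ and $p+\eta\delta$ are positive.

Let the masses on $B$ change from $p$ to $p+\eta\delta$. Add a fresh ticket losing $(k+1)\eta$, a fresh ticket gaining $k\eta$, and a gauge of size $k+1$ and step $\eta$. By (A.5), the first ticket forms a balanced pair with $\omega$, and the second with $\omega'$. The other worlds of $B$ are balanced singletons. The function given by Proposition 12 therefore equals $\rho\delta$ on $B$, with $\rho\ne0$. Since $\nu(B)=\rho$, the set $B$ is not balanced.

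So $F(p+\eta\delta)-F(p)$ never vanishes on this convex set. It tends to $\eta$ as $p\to k\eta e_{\omega'}$, and hence is positive throughout.

Now fix a positive $p$ and $0<r<p_{\omega'}$. Taking $\eta=r/k$ and letting $k\to\infty$ gives

$$F(p+re_\omega-re_{\omega'})\ge F(p).$$

The reverse transfer gives equality. Thus $F(p)$ depends only on $\sum_Bp$ for positive $p$, and by continuity for all nonnegative $p$. Since $F(te_\omega)=t$, we obtain $F(p)=\sum_Bp$. □

**Proof of Proposition 15.** Let $S,T\subset W_0$ be disjoint, finite and nonempty. For a vector $p$ of masses on $S\cup T$, put

$$H(p)=\Gamma(\langle p_S\rangle,\langle p_T\rangle).$$

We show that transferring mass within $S$ does not change $H$.

Take distinct $s,s'\in S$, a world $t\in T$ and an integer $k\ge1$. Put

$$\delta=(k+1)e_s-ke_{s'}-e_t.$$

The entries of $\delta$ sum to zero. Let $E$ be a gauge of size $k+1$ and step $\eta$, with initial weighting $w_\eta$, and put

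$$H_\eta(p)=\Gamma(\langle p_S\rangle+w_\eta,\langle p_T\rangle).$$

By (C4), the final weighting $w'_\eta$ of the gauge gives the same function. We claim that

$$H_\eta(p+\eta\delta)>H_\eta(p)\quad\text{whenever }p\text{ and }p+\eta\delta\text{ are positive.}\tag{A.6}$$

Suppose first that both sides equal some $x$. On $\Omega=S\cup T\cup E\cup\{o\}$ consider the distinct states

$$e_o+\langle p\rangle+w_\eta\quad\text{and}\quad e_o+\langle p+\eta\delta\rangle+w'_\eta.$$

They have the same total mass outside $o$. By Proposition 14, they give $(\Omega\setminus\{o\}:o)$ the same degree $y$. So both satisfy

$$\mathcal Q=\{(S\cup E:T)[x],\ (\Omega\setminus\{o\}:o)[y]\}.$$

This set is rigid by (C1) and (C3). Its first conditional determines the ratio of the factors on $S\cup E$ and $T$. Its second then determines their common scale relative to $o$.

Both states also satisfy a set $\mathcal Q_A$ of the form (A.2) for every nonempty $A\subsetneq\Omega\setminus\{o\}$ whose total mass is unchanged. By Proposition 14, $G$ is strictly increasing in every coordinate. Hence $x_A<y$, and $\mathcal Q_A$ is rigid by the argument following (A.2).

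Apply Lemma 10 to $\mathcal Q$ and all these $\mathcal Q_A$. We get $\nu(o)=0$ and $\nu=\pm\rho$ on the gauge. Combining each $\omega\in S\cup T$ with $|\delta(\omega)|$ suitable gauge tickets gives $\nu(\omega)=\rho\delta(\omega)$. But $T$ is a cell of $\mathcal Q$, so $0=\nu(T)=-\rho$. Hence $\nu=0$, a contradiction.

The difference of the two sides of (A.6) thus has constant sign on its convex domain. Fix $p_S$ and let $p_T\to\eta e_t$. Then $H_\eta(p+\eta\delta)\to1$, whereas $H_\eta(p)$ tends to a number below 1. This proves (A.6).

Now fix a positive $p$ and $0<r<p_{s'}$, and let $k>r/p_t$. Applying (A.6) $n$ times with $\eta=r/(kn)$ gives

$$H_\eta\bigl(p+\tfrac rk\delta\bigr)>H_\eta(p).$$

As $n\to\infty$, the gauge keeps its size and its weights tend to zero. Hence $H(p+\frac rk\delta)\ge H(p)$. Letting $k\to\infty$ gives $H(p+re_s-re_{s'})\ge H(p)$. The reverse transfer gives equality.

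For transfers within $T$, use $\delta=(k+1)e_t-ke_{t'}-e_s$ and put the gauge on the falsifying side. In the boundary argument, $H_\eta(p+\eta\delta)$ then tends to 0 as $p_S\to\eta e_s$. The inequalities for $H_\eta$ and $H$ are reversed, and the conclusion is the same.

Therefore $H$ depends only on the total masses of $S$ and $T$. By continuity this includes vectors with zero entries, provided both totals are positive.

Given $v,w$, adjoin a fresh ticket $z$ to the support of $v$ and a fresh ticket $z'$ to that of $w$. Moving all mass to these tickets and using Proposition 14, (C1) and (C4) yields

$$\Gamma(v,w)=\Gamma(N(v)e_z,N(w)e_{z'})=g(N(v)/N(w)).\qquad\square$$

**Proof of Theorem 16.** (ii) implies (i), because (P1) implies (J).

Assume (i). By Propositions 14 and 15 the calculus is decomposable, so Lemma 7 applies. A possibilistic calculus violates Lemma 11. This proves (iii).

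Assume (iii). The conditional $(S_i:T_i)[x_i]$ says that $P_u\perp f_i$, where

$$f_i=(1-y_i)1_{S_i}-y_i1_{T_i},\qquad y_i=h^{-1}(x_i).$$

Let $L_e(\mathcal R)$ be the span of $1_\Omega$ and the $f_i$. Apply (B) with $p=P_u$, with $q$ the distribution of some model of $\mathcal R$, and with $L=L_e(\mathcal R)$. It shows that exactly one positive distribution $P^*$ satisfies $\mathcal R$ and $\log P^*-\log P_u\in L_e(\mathcal R)$. This is the ME-solution [10, Eq. (3)]. Let $u*\mathcal R$ be the corresponding state.

Then (P1) holds because $L_e(\mathcal R)\subseteq L(\mathcal R)$, and (St) follows from uniqueness. So does (P3), since $\mathcal Q\subseteq\mathcal R$ implies $L_e(\mathcal Q)\subseteq L_e(\mathcal R)$. □

**Proof of Corollary 17.** The first statement follows from Lemma 11.

In a probabilistic calculus, (C4) forces $c_\omega$ to be constant on $Z$. So $m$ tickets of weight 1 against $n$ such tickets have degree $h(m/(m+n))$. In Example 3(a) this degree is $m/(m+n)$. If that calculus is probabilistic, $h$ must therefore be the identity, and $\Gamma(e_\omega,e_z)+\Gamma(e_z,e_\omega)=1$ for every ticket $z\ne\omega$. This forces $c(\omega)/c(z)$ to be the same for all $c\in\mathcal K$. □

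**Proof of Proposition 18.** For (St) and (J), return $u$ if it satisfies $\mathcal R$. Otherwise return a c-adaptation if there is one, and any model if there is none.

For (St) and (P3), well-order the states on each $\Omega$. Return $u$ if it satisfies $\mathcal R$, and the least model otherwise. If $u\models\mathcal Q$, (P3) is immediate. If not, both sides of (P3) equal the least model of $\mathcal R$.

In a possibilistic calculus, Theorem 8 lets us choose, for each consistent $\mathcal R$ and each coset of $L(\mathcal R)$, a model whose logarithm lies in that coset. Return the model chosen for the coset of $\log u$. This gives (P1). It also gives (P3), since $\mathcal Q\subseteq\mathcal R$ implies $L(\mathcal Q)\subseteq L(\mathcal R)$. □

**Proof of Proposition 19.** If (4) were probabilistic, $h$ would be the identity, as in the proof of Corollary 17. For distinct tickets we would then have $\Gamma(ae_z,e_{z'})=a^\beta/(1+a^\beta)$. In (4), however, this degree is asymptotic to $a/2$ as $a\to0$. No $\beta$ has this effect.

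For the operator, put

$$\Phi(\theta)=\tfrac12\log\sum_\omega e^{\theta_\omega}+\tfrac14\log\sum_\omega e^{2\theta_\omega}.$$

In the state $e^\theta$, the fact $(S:\Omega\setminus S)$ has degree $\nabla\Phi(\theta)\cdot1_S$. Let $e^{\theta'}$ be a model of a set $\mathcal R$ of facts. The function $\Phi(\theta)-\nabla\Phi(\theta')\cdot\theta$ is invariant under adding constants to $\theta$. Modulo constants, it is strictly convex and has the minimizer $\theta'$, so it is coercive.

It therefore has exactly one stationary point on $\log u+L(\mathcal R)$, modulo constants. Stationarity says precisely that $e^\theta\models\mathcal R$. Thus every state has exactly one c-adaptation to $\mathcal R$. Choosing it gives (P1), and (St) and (P3) follow from uniqueness as in the proof of Theorem 16. □
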